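# THE OPTIMAL EXPONENT OF PRIVATE INTERPOLATION, WITHOUT LANDSCAPE ASSUMPTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Noise-decay private gradient descent was recently shown to reach empirical risk $\exp(-\tilde\Theta(\rho n^2/p))$ under interpolation, where $\rho$ is the concentrated differential privacy (zCDP) budget. That result requires a Polyak–Łojasiewicz (PL) inequality and has no matching lower bound. We show that the quadratic exponent needs no condition on the loss landscape, and we determine it exactly. For every analytic network with $p$ bounded weights and every dataset that it interpolates, a $\rho$-zCDP algorithm fits all but $m$ samples to accuracy $\exp(-(1-o(1))\rho m^2/p^2)$. The constant is optimal for every locally identifiable architecture. For every input distribution and almost every teacher network, the optimal empirical and population risks are $\exp(-(2+o(1))\Gamma\rho n^2)$. Here $\Gamma$ is given by a nested radical and depends only on the linear dependencies among the tangent features. For inputs with a density, $1/\Gamma$ is the rank of the tangent kernel. A quadratic exponent also holds for ReLU networks with arbitrary labels. The results are statistical, and the algorithms are not efficient.

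## 1 INTRODUCTION

When a model can fit its training data exactly, private training can be much more accurate than the classical polynomial bounds suggest. Asi et al. (2022) showed this for convex losses with quadratic growth. Anonymous (2027) obtained an exponent quadratic in the sample size, using gradient descent with decaying noise and clipping (ND-DP-GD).

Both results depend on the loss landscape. Under the PL condition, the exponent of ND-DP-GD is divided by $\kappa^3$, where $\kappa$ is the condition number. Its extension to neural networks assumes local PL and Aiming conditions, which are justified by very large width. For a general network, the best zCDP guarantee we know of comes from the exponential mechanism, whose exponent is only linear. This leaves the underlying question open: **how accurately can a neural network be interpolated in private, and what property of the data determines the answer?**

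We find that the answer is determined by redundancy. An interpolable dataset is an error-correcting encoding of the weights, and deleting samples frees directions in weight space. Roughly, $k$ samples can support the release of $\rho k^2$ nats about the directions they constrain. Making this accounting exact gives matching upper and lower bounds.

Table 1: Guarantees under interpolation. Residual bounds hold outside $m$ samples, for large $m$.

| Analysis | Guarantee | Conditions |
|---|---|---|
| Exponential mechanism | residual $e^{-\Omega(\sqrt\rho\, m/p)}$ | Lipschitz model |
| Asi et al. (2022), $(\epsilon,\delta)$-DP | privacy term $e^{-\tilde\Theta(n\epsilon/(\kappa\sqrt p))}$ | Convexity, quadratic growth |
| Anonymous (2027) | risk $e^{-\tilde\Theta(\rho n^2/(\kappa^3p))}$ | PL |
| Theorems 3.2–3.4 | residual $e^{-(1-o(1))\rho m^2/p^2}$, sharp | Analytic network |
| Theorem 4.2 | risk $e^{-(2+o(1))\Gamma\rho n^2}$, sharp | Analytic network, i.i.d. inputs |
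| Theorem 5.1 | residual $e^{-\Omega(\rho m^2/p^3)}$ | ReLU network |

Our contributions are the following.

- We show that accuracy $\alpha$ costs $(1+o(1))\,p\sqrt{\ln(1/\alpha)/\rho}$ samples in the worst case, for every locally identifiable analytic network. Depth, conditioning and the activation function affect only lower-order terms.
- We determine the optimal risk exponent, including its constant, for every input distribution. This includes population risk, which Anonymous (2027) leaves open.
- We extend the quadratic exponent to ReLU networks and noisy labels, losing a factor $O(\sqrt p)$ in the leading term of the sample cost.

**Notation.** We write $t_+=\max(t,0)$. Norms are Euclidean. In Sections 3 and 4, asymptotic statements hold with the network and $\rho\in(0,1]$ fixed.

**Organization.** Section 2 gives the setting. Section 3 presents the algorithm and its worst-case optimality. Section 4 treats each input distribution, and Section 5 treats ReLU networks. Proofs are in the appendices.

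### 1.1 Related Work

**Precision under concentrated privacy.** Bun & Steinke (2016) showed that histograms and thresholds over a universe of size $T$ cost about $\sqrt{\ln T/\rho}$ samples under zCDP, and they developed packing lower bounds. Our lower bounds iterate their group-privacy inequality. A single packing does not give the right constant in general (Remark 4.4). Our measure of redundancy refines the generalized Hamming weights of Wei (1991).

**Private equation solving.** Under $(\epsilon,\delta)$-DP, all but a few equations of a consistent linear system can be satisfied exactly (Kaplan et al., 2024; Moran & Yan, 2026). Such guarantees use $\delta>0$ and are impossible under zCDP. We share with these works the idea of releasing a stable solution set.

**Private selection.** Our algorithm builds on the exponential mechanism (McSherry & Talwar, 2007), distance to instability (Dwork & Lei, 2009), and selection among data-dependent candidates (Beimel et al., 2013). The new ingredient is a recursive score that compares the entropy of a solution set with the number of samples supporting it. Section 5 also uses scale selection (Beimel et al., 2013), coordinate-wise optimization (Beimel et al., 2019), and hashing followed by decoding (Bassily & Smith, 2015).

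## 2 BACKGROUND

A network $f(w;x)$ has weights $w\in W=[-1,1]^p$ and inputs in a compact box $X\subset\mathbb R^d$. Other weight bounds are absorbed by rescaling. Each $f(\cdot;x)$ is $G$-Lipschitz on $W$. A dataset $D$ is a multiset of at most $n$ records $(x,y)\in X\times\mathbb R$. Risk means mean squared error, and
$$\operatorname{miss}_\alpha(w;D)=\#\{(x,y)\in D:\ |f(w;x)-y|>\alpha\}.$$
Two datasets are adjacent if one is obtained by adding a record to the other.

**Definition 2.1** (Bun & Steinke, 2016)**.** An algorithm $\mathcal M$ is $\rho$-zCDP if the Rényi divergence satisfies $D_\lambda(\mathcal M(D)\|\mathcal M(D'))\le\rho\lambda$ for all adjacent $D,D'$ and all $\lambda>1$.

This is the guarantee that the moments accountant gives for ND-DP-GD, with $\rho=\Theta(\epsilon^2/\ln(1/\delta))$. It implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP. Passing to adjacency by replacement costs at most a factor of four in $\rho$.

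We use the following results of Bun & Steinke (2016). Budgets add under composition. An $\epsilon$-DP algorithm is $\epsilon^2/2$-zCDP. Adding $\mathcal N(0,\sigma^2)$ to a query of sensitivity one is $1/(2\sigma^2)$-zCDP. Datasets at distance $k$ have divergence at most $\rho k^2\lambda$.

**Lemma 2.2.** Let $D,D'$ be jointly random datasets at distance at most $k$. Consider an event that depends on their randomness and on the output of a $\rho$-zCDP algorithm. Let $\pi$ and $\pi'$ be its probabilities when the algorithm is run on $D$ and on $D'$. Then
$$\sqrt{\ln(1/\pi)}\ge\sqrt{\ln(1/\pi')}-k\sqrt\rho .$$

*Proof.* Hölder's inequality gives $\pi\le(e^{\rho k^2\lambda}\pi')^{1-1/\lambda}$. Take $\lambda=\sqrt{\ln(1/\pi')}/(k\sqrt\rho)$. The claim is trivial if $k=0$ or this value is at most one. □

### 2.1 Interpolation and Analytic Networks

A dataset is *interpolable* if $\operatorname{miss}_0(w^*;D)=0$ for some $w^*\in W$. Privacy is required on all datasets.

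**Assumption 2.3.** The function $f$ is real-analytic on a neighborhood of $W\times X$.

This covers networks of any depth built from softplus, tanh, sigmoid, GELU or softmax attention. We assume it in Sections 3 and 4. Fix an open box $U\subset\mathbb C^p$ containing $W$ such that $f$ extends, holomorphically in $w$, to a neighborhood of $\overline U\times X$. We use two groups of standard facts.

**(F1)** (Chirka, 1989.) The irreducible components of a complex analytic set are the closures of the connected components of its regular locus. An irreducible set has pure dimension, and its proper analytic subsets have smaller dimension. A decreasing sequence of analytic sets stabilizes on each compact set. The real points of an analytic set of complex dimension $j$ have real dimension at most $j$.

**(F2)** (van den Dries, 1998; Yomdin & Comte, 2004.) Call a family *definable* if it is described by a first-order formula in polynomials and analytic functions restricted to compact boxes. Such a family has finite VC dimension. The connected components of its members are uniformly bounded in number and form a definable family. Its members of dimension at most $j$ in $W$ meet $O(K^j)$ cubes of the grid of side $2/K$, uniformly.

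## 3 OPTIMAL PRIVATE INTERPOLATION OF ARBITRARY DATA

### 3.1 Components and their deficits

For a record $z=(x,y)$, let $Z_z=\{w\in U:f(w;x)=y\}$. Let $\mathcal P$ be the smallest family that contains $U$ and has the following property: if $A\in\mathcal P$ and $z$ is any record, then $\mathcal P$ contains every irreducible component of $A\cap Z_z$ that meets $W$. We call its members *components*. The family does not depend on the data.

Let $\ell_D(A)=\#\{z\in D:A\not\subset Z_z\}$. This is nondecreasing in $A$. The *candidates* for $D$ are
$$\mathcal C(D)=\{A\in\mathcal P:\ \ell_D(A')>\ell_D(A)\text{ for every component }A'\supsetneq A\}.$$

**Lemma 3.1.** The family $\mathcal P$ is definable. There is a constant $B$, depending only on the network, such that $|\mathcal C(D)|\le N:=(1+nB)^p$ for all $D$.

*Proof.* See Appendix A. □

Given an accuracy $\alpha>0$ and parameters $\eta,\beta\in(0,1/2]$, set
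$$K=\lceil G\sqrt p/\alpha\rceil,\qquad \theta=(1-\eta)\rho,\qquad \nu=\sqrt{\eta\rho/32},\qquad a=\ln\frac{4N}{\beta\nu^2}.$$
Divide $W$ into $K^p$ equal closed cubes. Let $\operatorname{Grid}(A)$ be the set of cubes meeting $A$, and let $s(A)=\ln|\operatorname{Grid}(A)|$.

Define the *deficit* of a component by recursion on codimension. Put $t_D(U)=-\infty$, and
$$t_D(A)=\max_{A'\in\mathcal P,\ A'\supsetneq A}\left\{\sqrt{t_D(A')_+^2+\frac{s(A')-s(A)+a}{\theta}}-\big(\ell_D(A')-\ell_D(A)\big)\right\}.\tag{1}$$
The maximum exists because $s$ and $\ell_D$ take finitely many values. The square root is the number of samples needed to pass privately from $A'$ to $A$. The subtracted term is the number available.

For a target $m\ge0$, define
$$\omega_D(A)=\exp\big(-\nu(\ell_D(A)-m)_+-\psi(t_D(A))\big),\qquad \psi(t)=\theta t_+^2+\min\{a,(a+\nu t)_+\}.$$

**Algorithm 1** Component Sampling

1. **Input:** dataset $D$ and parameters $\alpha,\eta,\beta,m$.
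2. Draw $A\in\mathcal C(D)\cup\{\bot\}$ with probability proportional to $\omega_D(A)$, where $\omega_D(\bot)=\beta$.
3. If $A=\bot$, **return** $\hat w=0$. Otherwise **return** the center $\hat w$ of a uniformly random cube of $\operatorname{Grid}(A)$.

### 3.2 Matching bounds

**Theorem 3.2 (Accuracy).** Run Algorithm 1 with $m=p\sqrt{(\ln K+a)/\theta}+pa/\nu$. On every interpolable dataset, with probability at least $1-2\beta$,
$$\operatorname{miss}_\alpha(\hat w;D)\le p\sqrt{\frac{\ln K+a}{(1-\eta)\rho}}+\frac{(p+1)a}{\nu}.\tag{2}$$

*Proof.* See Appendix B. □

**Theorem 3.3 (Privacy).** Algorithm 1 is $\rho$-zCDP for every choice of its parameters.

*Proof.* See Appendix C. □

**Theorem 3.4 (Lower Bound).** Suppose that for some inputs $x_1,\dots,x_r$, the set $\{(f(w;x_j))_{j\le r}:w\in W\}$ contains a cube of side $c$. Let
$$M=\lfloor c/(3\alpha)\rfloor,\qquad k=\left\lfloor\big(\sqrt{\ln M}-\sqrt{\ln 4r}\big)/\sqrt\rho\right\rfloor,$$
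and suppose $1\le k\le n/r$. Every $\rho$-zCDP algorithm, even one that returns an arbitrary predictor, misses $rk$ samples of some interpolable dataset by more than $\alpha$ with probability at least $3/4$.

*Proof.* See Appendix D. □

Call the network *locally identifiable* if the gradients $\nabla_wf(w;x)$, $x\in X$, span $\mathbb R^p$ at some interior $w$. One-hidden-layer sigmoid networks are an example (Fukumizu, 1996). By the inverse function theorem, Theorem 3.4 then applies with $r=p$.

Now let $\alpha\to0$, with $n\ge p\sqrt{\ln(1/\alpha)/\rho}$ and $\ln n=o(\sqrt{\ln(1/\alpha)})$. Fix $\beta$ and let $\eta\to0$ slowly. The two bounds show that the minimax number of missed samples is
$$(1+o(1))\,p\sqrt{\ln(1/\alpha)/\rho}.$$

## 4 THE EXACT RISK EXPONENT FOR EVERY INPUT DISTRIBUTION

Let $D$ consist of $n$ independent inputs from an arbitrary distribution $P$ on $X$, labeled by a teacher $w^*\in W$. The *tangent features* are $\phi(x)=\nabla_wf(w^*;x)$. Let $S=\operatorname{span}\phi(\operatorname{supp}P)$ and $r=\dim S$. Thus $r$ is the rank of the tangent kernel, and we assume $r\ge1$.

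For sequences $0=\sigma_0\le\dots\le\sigma_L$ and $0=q_0\le\dots\le q_L$, define the nested radical $\mathsf T(\sigma,q)=T_0$ by
$$T_L=0,\qquad T_{l-1}=\Big(\sqrt{T_l^2+\sigma_l-\sigma_{l-1}}-(q_l-q_{l-1})\Big)_+ .\tag{3}$$

**Definition 4.1 (Redundancy).** A *flag* is a chain of subspaces $S=S_0\supset\dots\supset S_r=\{0\}$ with $\dim S_u=r-u$. Its *profile* is the sequence $q_u=P(\phi(x)\notin S_u)$. The *redundancy* $\Gamma=\Gamma(P,w^*)$ is the supremum of all $\gamma\ge0$ such that $\mathsf T\big((\gamma u)_{u=0}^r,q\big)=0$ for the profile $q$ of every flag.

**Theorem 4.2 (Exact Exponent).** Fix an analytic network and any distribution $P$.

(i) For Lebesgue-almost every $w^*$ and every $\gamma\in(0,\Gamma)$, run Algorithm 1 with $\alpha=e^{-\gamma\rho n^2}$, $m=0$, $\eta=1/\ln n$ and $\beta=1/n$. With probability tending to one,
$$\sup_{x\in\operatorname{supp}P}|f(\hat w;x)-f(w^*;x)|^2\le e^{-2\gamma\rho n^2}.$$

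(ii) Fix any sequence of $\rho$-zCDP algorithms, which may know $P$ and return arbitrary predictors. For Lebesgue-almost every $w^*$ and every $\gamma>\Gamma$, the probability that the empirical risk is at most $e^{-2\gamma\rho n^2}$ tends to zero. The same holds for the population risk.

*Proof.* See Appendix F. □

To interpret $\Gamma$, let $d_u$ be the infimum of $q_u$ over all flags. This is the fraction of the data that must be deleted to free $u$ directions.

**Proposition 4.3.** We have
$$0<\frac14\min_{1\le u\le r}\frac{d_u^2}{u}\le\Gamma\le\min_{1\le u\le r}\frac{d_u^2}{u}.$$
If $P$ has a density, then $\Gamma=1/r$. If $P$ is supported on $r$ inputs with independent features and masses $\pi_j$, then $\Gamma=\min_j\pi_j^2$.

*Proof.* See Appendix E. □

For inputs with a density, the optimal risk is therefore $\exp(-(2+o(1))\rho n^2/r)$. This has the form of the ND-DP-GD bound, with the rank in place of $p$ and with no condition number.

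**Remark 4.4.** The nested radical is necessary. Let $r=2$, put mass $1/3$ on one nonzero feature, and let the remaining mass charge no line through the origin. Then $\Gamma=(1+\sqrt7)^2/36\approx0.369$, whereas $\min_ud_u^2/u=4/9$.

## 5 EXTENSION TO RELU NETWORKS AND NOISY LABELS

Without analyticity or exact labels, nested solution sets need not lose dimension, so the argument of Section 3 fails. The quadratic exponent nevertheless survives.

**Theorem 5.1.** Let $f$ be a ReLU network with $p$ parameters and $L$ layers. For all $\alpha_0\ge0$, $\alpha>0$ and $\beta\in(0,1/2]$, there is a $\rho$-zCDP algorithm that, on every dataset, satisfies with probability at least $1-\beta$
$$\operatorname{miss}_{\alpha_0+\alpha}(\hat w;D)\le\min_{w\in W}\operatorname{miss}_{\alpha_0}(w;D)+O\!\left(\frac{p^{3/2}}{\sqrt\rho}\Big(\sqrt{\ln\big(2+\tfrac{G\sqrt p}{\alpha}\big)}+pL\ln(2npL)+\ln\tfrac1\beta\Big)\right).$$
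The implied constant is absolute.

*Proof.* See Appendix G. □

Theorem 3.4 does not use analyticity. Hence the dependence on $\alpha$ and $\rho$ is optimal here too.

## 6 CONCLUSION

The quadratic exponent of private interpolation comes from redundancy in the data and does not require a favorable loss landscape. For analytic networks, one algorithm attains the optimal constant both in the worst case and for every input distribution.

**Limitations and future work.** Unlike ND-DP-GD, our algorithms are not computationally efficient. The additive term in (2) is of order $p^2\ln(nB)/\sqrt{\eta\rho}$, and $B$ is not explicit, so the sharp results concern large samples for a fixed network. The lower bounds apply to zCDP and do not extend to all $(\epsilon,\delta)$-DP algorithms. For ReLU networks, the optimal dependence on $p$ remains open.

## A PROOF OF LEMMA 3.1

A point of an analytic set is regular exactly when the set is locally the graph of a complex-differentiable map over a coordinate subspace. This is a first-order condition. By (F1) and (F2), the irreducible components of a definable family of analytic sets are therefore uniformly bounded in number and form a definable family.

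Each proper intersection lowers the dimension, so $\mathcal P$ is generated from $U$ in at most $p$ rounds. Hence $\mathcal P$ is definable, and some constant $B$ bounds the number of irreducible components of $A\cap Z_z$ for all $A\in\mathcal P$ and all $z$.

Let $A\in\mathcal C(D)$, and start from $A_0=U$. While $A_j\supsetneq A$, we have $\ell_D(A_j)>\ell_D(A)$, so some $z\in D$ has $A\subset Z_z$ and $A_j\not\subset Z_z$. Let $A_{j+1}$ be an irreducible component of $A_j\cap Z_z$ containing $A$. This reaches $A$ in at most $p$ steps, with at most $nB$ choices per step. □

## B PROOF OF THEOREM 3.2

**Lemma B.1.** Suppose some $A\in\mathcal P$ has $\ell_D(A)\le m$ and $t_D(A)\le-a/\nu$. With probability at least $1-2\beta$, there is $w\in W$ with $\|\hat w-w\|\le\alpha/G$ and $\operatorname{miss}_0(w;D)\le m+a/\nu$.

*Proof.* By (1), a component outside $\mathcal C(D)$ has positive deficit. So $A$ is a candidate, and its weight is one. The outcome $\bot$ has weight $\beta$. The candidates with $\ell_D>m+a/\nu$ have total weight at most $Ne^{-a}\le\beta$. For any other outcome, take for $w$ a point of the sampled component in the sampled cube. It is within $\sqrt p/K\le\alpha/G$ of the center. □

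*Proof of Theorem 3.2.* Let $w^*$ interpolate $D$. Intersect $U$ successively with each $Z_z$, $z\in D$, keeping an irreducible component through $w^*$ each time. This gives $A_0\in\mathcal P$ with $\ell_D(A_0)=0$.

While $t_D(A_{l-1})>-a/\nu$, let $A_l$ attain the maximum in (1) for $A_{l-1}$. Dimensions increase and $t_D(U)=-\infty$, so the process stops at some $A_L$ with $L\le p$. At each step,
$$\ell_D(A_l)-\ell_D(A_{l-1})\le t_D(A_l)_+-t_D(A_{l-1})_++\frac a\nu+\sqrt{\frac{s(A_l)-s(A_{l-1})+a}{\theta}} .$$
Sum over $l$. We have $t_D(A_L)_+=0$, and the increments of $s$ total at most $p\ln K$. The Cauchy–Schwarz inequality gives
$$\ell_D(A_L)\le pa/\nu+p\sqrt{(\ln K+a)/\theta}=m.$$
Apply Lemma B.1 to $A_L$. □

## C PROOF OF THEOREM 3.3

Let $D'=D+z$. Write $t,\omega$ and $t',\omega'$ for the deficits and weights under $D$ and $D'$. Put $\xi=Ne^{-a}/\beta=\nu^2/4$.

### C.1 Sensitivity of the deficit

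We claim that $t(A)-1\le t'(A)\le t(A)$, and that $t'(A)=t(A)$ when $A\not\subset Z_z$. Use induction on codimension.

If $A\not\subset Z_z$, the same holds for every $A'\supset A$, and no term of (1) changes. Otherwise, consider the term of a given $A'$. If $A'\not\subset Z_z$, its radical is unchanged and its subtracted count grows by one. If $A'\subset Z_z$, the count is unchanged and the radical falls by at most one, since $t\mapsto\sqrt{t_+^2+c}$ is nondecreasing and 1-Lipschitz. This proves the claim.

The two linear terms in $\ln\omega$ each move by at most $\nu$, in opposite directions. Therefore
$$\Big|\ln\frac{\omega'(A)}{\omega(A)}-\theta\big(t(A)_+^2-t'(A)_+^2\big)\Big|\le\nu.\tag{4}$$

### C.2 New candidates

For $A'\supset A$, the difference $\ell_D(A')-\ell_D(A)$ can only grow when $z$ is added. Hence $\mathcal C(D)\subset\mathcal C(D')$.

Let $\mu_A$ be the uniform distribution on $\operatorname{Grid}(A)$. Treat $\bot$ as a candidate for both datasets, with deficit $-\infty$ and a separate outcome of its own. Define
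$$F=\sum_{A\in\mathcal C(D)}\omega(A)\mu_A,\qquad \tilde F=\sum_{A\in\mathcal C(D')}\omega(A)\mu_A,\qquad F'=\sum_{A\in\mathcal C(D')}\omega'(A)\mu_A,$$
with total masses $Z,\tilde Z,Z'\ge\beta$. The output laws are $F/Z$ and $F'/Z'$.

Let $A\in\mathcal C(D')\setminus\mathcal C(D)$. Choose a maximal component $A'\supsetneq A$ with $\ell_D(A')=\ell_D(A)$. Then $A'\in\mathcal C(D)$. By (1), $t(A)>0$ and
$$\psi(t(A))\ge\psi(t(A'))+s(A')-s(A)+a.$$
Since $\operatorname{Grid}(A)\subset\operatorname{Grid}(A')$, this gives $\omega(A)\mu_A\le e^{-a}\omega(A')\mu_{A'}$ pointwise. Summing over the new candidates,
$$F\le\tilde F\le(1+\xi)F.\tag{5}$$

Call $A\in\mathcal C(D')$ *bad* if $t(A)>0$, and *good* otherwise. For bad $A$, with $u_A=t'(A)_+$,
$$\max\{\omega(A),\omega'(A)\}\le e^{\nu-a-\theta u_A^2}.\tag{6}$$
Equations (4)–(6) give
$$e^{-\nu}Z\le Z'\le e^\nu\tilde Z+Ne^{\nu-a}\le e^{\nu+2\xi}Z.\tag{7}$$

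### C.3 Rényi divergence

Define two laws on pairs $(A,o)$, where $A\in\mathcal C(D')$ and $o$ is an outcome:
$$\Pi(A,o)=\frac{\omega(A)\mu_A(o)}{Z}\cdot\frac{F(o)}{\tilde F(o)},\qquad \Pi'(A,o)=\frac{\omega'(A)\mu_A(o)}{Z'}.$$
Their second marginals are the output laws. By data processing, it suffices to compare $\Pi$ and $\Pi'$.

Let $(Q,Q')$ be these two laws in either order, and let $\Lambda=\ln(Q/Q')$. By (4), (5) and (7),
$$|\Lambda|\le3\nu\ \text{ on good }A,\qquad |\Lambda|\le3\nu+\theta(2u_A+1)\ \text{ on bad }A.$$

Fix $k>0$. We have $-u^2+k(2u+1)\le k(k+1)$ for all $u$, and $3\nu k\le1+3\nu^2k^2$. So (6) yields
$$\mathbb E_Q[e^{k\Lambda};\text{bad}]\le\xi e^{\nu+3\nu k+\theta k(k+1)}\le\nu^2e^{(\theta+3\nu^2)k(k+1)}.$$

On the good set, use $x\le1-e^{-x}+x^2$ for $|x|\le1$. This gives
$$\mathbb E_Q[\Lambda;\text{good}]\le Q(\text{good})-Q'(\text{good})+9\nu^2\le2\xi+9\nu^2\le10\nu^2.$$
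Apply Hoeffding's lemma to $\Lambda\mathbf 1_{\text{good}}$ and add the bad part:
$$\mathbb E_Qe^{k\Lambda}\le e^{10\nu^2k(k+1)}+\nu^2e^{(\theta+3\nu^2)k(k+1)}.\tag{8}$$

For $k\ge1$, the right side is at most $e^{(\theta+11\nu^2)k(k+1)}\le e^{\rho k(k+1)}$. Thus $D_\lambda\le\rho\lambda$ for $\lambda=k+1\ge2$. For $k=1$, it is at most $e^{20\nu^2}+e^2\nu^2\le e^{28\nu^2}\le e^\rho$. Thus $D_\lambda\le D_2\le\rho$ for $1<\lambda\le2$. □

## D PROOF OF THEOREM 3.4

Draw $y_1,\dots,y_r$ independently, each uniform on $M$ values spaced $3\alpha$ apart along the corresponding side of the cube. Let $D$ contain $k$ copies of each $(x_j,y_j)$. This dataset is interpolable.

If the copies of $(x_j,y_j)$ are deleted, the output is independent of $y_j$, so it fits $y_j$ within $\alpha$ with probability at most $1/M$. By Lemma 2.2, the corresponding probability on $D$ is at most $1/(4r)$. A union bound shows that all $rk$ samples are missed with probability at least $3/4$. This therefore holds for some fixed $y$. □

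## E PROPERTIES OF THE NESTED RADICAL

The function $\mathsf T$ is continuous, and $\mathsf T(c^2\sigma,cq)=c\,\mathsf T(\sigma,q)$ for $c>0$.

**Lemma E.1.** If $\sigma\le\sigma'$ and $q\ge q'$ coordinatewise, then $\mathsf T(\sigma,q)\le\mathsf T(\sigma',q')$.

*Proof.* First fix $q$ and put $y_l=T_l^2+\sigma_l$. Then $y_L=\sigma_L$ and
$$y_{l-1}=\sigma_{l-1}+\big(\sqrt{y_l-\sigma_{l-1}}-(q_l-q_{l-1})\big)_+^2.$$
This is nondecreasing in $y_l$ and in $\sigma_{l-1}$. So $y_0=T_0^2$ is nondecreasing in $\sigma$.

Next fix $\sigma$ and put $z_l=T_l-q_l$. Then $z_L=-q_L$ and
$$z_{l-1}=\max\Big\{-q_{l-1},\ \sqrt{(z_l+q_l)^2+\sigma_l-\sigma_{l-1}}-q_l\Big\}.$$
On the domain $z_l+q_l\ge0$, this is nondecreasing in $z_l$ and nonincreasing in $q$. So $z_0=T_0$ is nonincreasing in $q$. □

*Proof of Proposition 4.3.* The map $v\mapsto P(\langle v,\phi(x)\rangle\ne0)$ is positive and lower semicontinuous on the unit sphere of $S$. Hence $d_u\ge d_1>0$ for $u\ge1$.

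For the upper bound, fix a flag and an index $u$. Iterating the inequality $\sqrt{(x-c)_+^2+\gamma}\ge\sqrt{x^2+\gamma}-c$, valid for $x,c\ge0$, in (3) gives $T_0\ge\sqrt{\gamma u}-q_u$. Thus $\Gamma\le d_u^2/u$.

For the lower bound, suppose $d_u\ge2\sqrt{\gamma u}$ for all $u$. By Lemma E.1 it suffices to treat $q_u=2\sqrt{\gamma u}$. Downward induction gives $T_u\le\sqrt{\gamma u}$, because $\sqrt{u+1}+\sqrt{u-1}\le2\sqrt u$. Hence $T_0=0$.

Suppose $P$ has a density. For nonzero $v\in S$, the analytic function $\langle v,\phi\rangle$ vanishes only on a null set. So $q_u=1$ for all $u\ge1$, and $T_0=(\sqrt{\gamma r}-1)_+$.

In the atomic case, let $\pi=\min_j\pi_j$. Then $d_1=\pi$, so $\Gamma\le\pi^2$. Every profile has $q_u\ge u\pi$, so Lemma E.1 gives $T_0=0$ at $\gamma=\pi^2$. □

## F PROOF OF THEOREM 4.2

### F.1 Regular teachers

Call an interior point $w^*$ *regular* if the following holds for every $j\le p+1$ and $P^j$-almost every $(x_1,\dots,x_j)$: the rank of $(\nabla_wf(w;x_i))_{i\le j}$ attains its maximum over $w\in W$ at $w^*$. For each tuple, the exceptional weights form a null set. By Fubini's theorem, almost every teacher is regular.

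Fix a regular $w^*$. Let $Y$ be the support of the restriction of $P$ to a measurable set, and let $j=\dim\operatorname{span}\phi(Y)$. By regularity, the $(j+1)$-minors of the gradient matrix vanish identically in $w$ for a dense set of tuples in $Y^{j+1}$. By continuity, they do so for all such tuples. This has the following consequence.

**(R)** Suppose $x_1,\dots,x_j\in Y$ have independent features. Take any coordinate box around $w^*$ whose first coordinates are $y_i=f(w;x_i)$, $i\le j$. On that box, $f(w;x)$ depends only on $y_1,\dots,y_j$, for every $x\in Y$.

### F.2 Upper bound

Choose $x_1,\dots,x_r\in\operatorname{supp}P$ with independent features. Intersecting their level sets through $w^*$ gives a component $A_0\ni w^*$. Near $w^*$ it is a complex manifold of dimension $p-r$, and its real points form a real manifold of that dimension. Therefore
$$s(A_0)\ge(p-r)\ln K-O(1).$$
By (R) and irreducibility, $\ell_D(A_0)=0$ almost surely.

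**The deficit of $A_0$.** Follow maximizers in (1) to obtain a chain $A_0\subsetneq\dots\subsetneq A_L=U$. Put $u_l=\dim A_l-(p-r)$, so that $0=u_0<\dots<u_L=r$. Let
$$X_l=\{x\in\operatorname{supp}P:\ f(\cdot;x)\equiv f(w^*;x)\text{ on }A_l\}.$$
The spaces $\operatorname{span}\phi(X_l)$ are nested. By the implicit function theorem, their dimensions are at most $p-\dim A_l=r-u_l$. Refine them to a flag, with profile $q$. Then $\phi(X_l)\subset S_{u_l}$.

By Lemma 3.1 and (F2), the VC uniform law of large numbers applies over all components. With probability tending to one,
$$\ell_D(A_l)\ge nP(x\notin X_l)-o(n)\ge nq_{u_l}-o(n),$$
uniformly over chains. For $l\ge1$ we have $q_{u_l}\ge d_1>0$. Also $a=O(\ln n)$ and $a/\nu=o(n)$. Hence
$$\hat q_l:=\ell_D(A_l)-a/\nu\ge(1-o(1))\,nq_{u_l}.$$
The covering bound in (F2) gives
$$\hat\sigma_l:=\frac{s(A_l)-s(A_0)+la}{\theta}\le(1+o(1))\,\gamma n^2u_l.$$
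Set $\hat q_0=\hat\sigma_0=0$. Comparing (1) with (3) shows that
$$(t_D(A_0)+a/\nu)_+=\mathsf T(\hat\sigma,\hat q).$$

Between positions $l-1$ and $l$, insert $u_l-u_{l-1}-1$ copies of the pair $(\hat\sigma_{l-1},\hat q_l)$. This does not change $\mathsf T$. The resulting sequences are indexed by $u=0,\dots,r$, and they satisfy the two displayed bounds with $u$ in place of $u_l$. By Lemma E.1 and scaling,
$$\mathsf T(\hat\sigma,\hat q)\le n\,\mathsf T\big(((1+o(1))\gamma u)_u,\ q\big).$$
The right side is zero for large $n$, since $\gamma<\Gamma$. Thus $t_D(A_0)\le-a/\nu$. By Lemma B.1, with probability tending to one, $\hat w$ is within $\alpha/G$ of some $w\in W$ that misses only $o(n)$ samples.

**Agreement on the support.** Let $V\subset W$ be the set of weights that agree with $w^*$ on all of $\operatorname{supp}P$. An infinite sample from $P$ is almost surely dense in the support. By (F1), finitely many of its equations already cut out $V$ in $W$. So for some fixed $j$, a sample of size $j$ does so with probability at least $1/2$.

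It follows that every $w\in W\setminus V$ disagrees with $w^*$ with probability at least $1-2^{-1/j}$. By uniform convergence, all such $w$ miss $\Omega(n)$ samples with probability tending to one. The point $w$ found above therefore lies in $V$, which proves (i). □

### F.3 Lower bound

Fix a regular $w^*$ and $\gamma>\Gamma$. Choose a flag whose profile satisfies $\mathsf T((\gamma u)_u,q)>0$. Let $X_u=\{x:\phi(x)\in S_u\}$, and let $Y_u\subset X_u$ be the support of $P$ restricted to $X_u$.

**Coordinates.** Choose inputs $x_1,\dots,x_r$ so that, for each $u$, an initial segment lies in $Y_u$ and its features form a basis of $\operatorname{span}\phi(Y_u)$. This segment has length at most $r-u$. Complete $y_i=f(w;x_i)$ to coordinates $(y,v)$ on a small box around $w^*$. By (R), labels on $Y_u$ depend only on $y_1,\dots,y_{r-u}$.

The matrix $\mathbb E_P[\nabla_yf\,\nabla_yf^\top]$ is positive definite at $w^*$, and second derivatives are uniformly bounded. After shrinking the box, there is $c>0$ such that
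$$\|f(y,v;\cdot)-f(y',v;\cdot)\|_{L^2(P)}\ge c\|y-y'\|.\tag{9}$$
Outside an event of probability $e^{-\Omega(n)}$ over the inputs, two further statements hold. First, (9) holds in the empirical norm, after decreasing $c$. Second, the empirical frequency of each $X_u$ is within any prescribed constant of $1-q_u$. Condition on such inputs.

**Reduction to decoding.** Put $\alpha=e^{-\gamma\rho n^2}$ and draw the teacher uniformly from the box. Divide each $y$-side into $M=\Theta(1/\alpha)$ equal intervals of length at least $3\alpha/c$. Condition on $v$ and on the offsets of the $y_i$ within their intervals. The $y_i$ are then independent and uniform on $M$ values each.

Decode a predictor to the nearest of these $M^r$ teachers, in the empirical or population norm as appropriate. By (9), the decoding is correct whenever the risk is at most $\alpha^2$.

**Iterated group privacy.** Let $D_u$ consist of the records with inputs in $X_u$, so that $D_0=D$. Let $\pi_u$ be the probability that the algorithm run on $D_u$, followed by the decoder, recovers $y_1,\dots,y_{r-u}$. In particular $\pi_r=1$.

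The dataset $D_u$ does not depend on $y_{r-u+1}$. So the probability of recovering that coordinate as well is $\pi_u/M$. Lemma 2.2 gives
$$\sqrt{\ln(1/\pi_{u-1})}\ge\Big(\sqrt{\ln(1/\pi_u)+\ln M}-\sqrt\rho\,|D_{u-1}\setminus D_u|\Big)_+.$$
This is the recursion (3), as an inequality. Since $\ln M=\gamma\rho n^2+O(1)$, scaling and continuity give
$$\sqrt{\ln(1/\pi_0)/\rho}\ \ge\ \mathsf T\big((u\ln M/\rho)_u,\ (|D\setminus D_u|)_u\big)=\Omega(n).$$

**Almost every teacher.** Removing the conditioning, the success probability averaged over the box is $e^{-\Omega(n)}$. This is summable in $n$, so the success probability tends to zero for almost every teacher in the box.

For each rational $\gamma$, countably many such boxes cover the regular teachers with $\Gamma<\gamma$. Taking the union of the exceptional null sets over these boxes and all rational $\gamma$ proves (ii). □

## G PROOF OF THEOREM 5.1

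**Lemma G.1.** Let $K\ge2$ be a power of two. Let $Q_D:\{1,\dots,K\}\to\mathbb Z$ satisfy $Q_D\le Q_{D+z}\le Q_D+1$. Suppose each $Q_D$ is piecewise constant with at most $J$ intervals. There is a $\rho_1$-zCDP algorithm that, with probability at least $1-\beta$, returns $j$ with
$$Q_D(j)\le\min Q_D+O\Big(\big(\sqrt{\ln K}+\ln(J/\beta)\big)/\sqrt{\rho_1}\Big).$$

*Proof.* Let $k=C(\sqrt{\ln K}+\ln(J/\beta))/\sqrt{\rho_1}$ for a large absolute constant $C$. The function $\bar Q=Q_D-\min Q_D$ has sensitivity one. For a dyadic interval $I$ with parent $I^+$, define
$$H(I)=\max\Big\{\min_I\bar Q,\ \ \max_I\bar Q-k,\ \ k-\max_{I^+}\bar Q\Big\},$$
omitting the last term for the root. This score also has sensitivity one.

Fix a minimizer of $\bar Q$. The largest dyadic interval that contains it and on which $\bar Q\le k$ has $H=0$. If $\bar Q$ is constant on $I^+$, then $H(I)\ge k/2$. So at most $J'=2J\log_2K+1$ intervals have $H<k/2$. Call these *active*.

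Hash all intervals uniformly into $\lceil J'^2/\beta\rceil$ buckets. With probability at least $1-\beta/2$, no two active intervals collide. Select a nonempty bucket by the $\sqrt{\rho_1}$-DP exponential mechanism, scoring each bucket by its least value of $H$. With probability at least $1-\beta/4$, the selected bucket contains an interval $I^*$ with $H(I^*)\le k/4$. On these two events, all its other intervals have $H\ge k/2$.

Encode the intervals by a binary code of relative distance $1/4$ and length $b=\Theta(\ln(K/\beta))$, with a sufficiently large constant. For each position and each bit value, compute the minimum of $H$ over the bucket's intervals that have this bit. Cap the result at $k$, and use $k$ if there is no such interval. Release these $2b$ numbers with independent Gaussian noise of variance $2b/\rho_1$. The total privacy cost is $\rho_1/2+\rho_1/2$.

At each position, guess the bit with the smaller noisy value. The true gap is at least $k/4$, so each guess equals the bit of $I^*$ with probability at least $0.99$, independently. With probability at least $1-\beta/4$, fewer than $b/8$ guesses are wrong and decoding recovers $I^*$. Return any point of the decoded interval. Every point of $I^*$ has $\bar Q\le5k/4$. □

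*Proof of Theorem 5.1.* Any $s$ polynomials of degree at most $L$ divide $\mathbb R^p$ into $O(sL)^p$ connected sign-invariant sets (Pollack & Roy, 1993). Apply this layer by layer, as in Bartlett et al. (2019). Once the signs in the earlier layers are fixed on all samples, the next layer's pre-activations are polynomials in $w$ of degree at most $L$. At the output layer, use the polynomials $f(w;x_i)-y_i\pm\alpha_0$.

Including the earlier polynomials and the faces of a given box, each round involves $O(np)$ polynomials. Every box in $W$ thus splits into $J_0=O(npL)^{pL}$ connected sets on which $\operatorname{miss}_{\alpha_0}$ is constant.

Let $K$ be the least power of two that is at least $2+G\sqrt p/\alpha$, and divide $[-1,1]$ into $K$ equal closed intervals. We choose an interval for each coordinate in turn. For coordinate $i$, let $Q_D(j)$ be the minimum of $\operatorname{miss}_{\alpha_0}(w;D)$ over all $w\in W$ that respect the earlier choices and have $w_i$ in interval $j$.

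A connected set projects onto an interval, so $Q_D$ has at most $2J_0+1$ pieces. Apply Lemma G.1 with budget $\rho/p$ and failure probability $\beta/p$. By composition, the whole procedure is $\rho$-zCDP.

The minimum at each stage equals the value chosen at the previous stage, so the $p$ errors add. The final cube therefore contains a point $w$ for which $\operatorname{miss}_{\alpha_0}(w;D)$ satisfies the stated bound. Return the center of that cube. Its predictions differ from those of $w$ by at most $\alpha$. □
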